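# Sampling Tanimoto Gaussian Processes in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling over a library of $n$ molecules requires a joint draw from a Gaussian process at $n$ fingerprints. Random features make this cheap, but the draws are statistically distinguishable from exact ones unless the number of features is of order $n$. We give an algorithm which, for every dataset, samples the Tanimoto Gaussian process with any fixed positive noise variance to any fixed accuracy in total variation, using $\tilde O(n^{0.915})$ operations per non-zero input entry. No assumption is made on the dimension, the geometry of the data or the decay of the spectrum. To our knowledge this is the first truly subquadratic sampler with such a guarantee, and it extends to the Gaussian and Laplace kernels in high dimension. The algorithm does not approximate the covariance to the precision that total variation appears to require. It cancels the leading error of a sketch inside the observation noise, and leaves a remainder which is invisible after averaging over the sketch.

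## 1 Introduction

Gaussian processes (GPs) on molecular fingerprints are a standard surrogate model in drug discovery. The usual covariance is the Tanimoto coefficient, which has two extensions beyond binary vectors:

$$
T_{MM}(x,x')=\frac{\sum_i\min(x_i,x_i')}{\sum_i\max(x_i,x_i')},\qquad
T_{DP}(x,x')=\frac{x\cdot x'}{\|x\|^2+\|x'\|^2-x\cdot x'} .
$$

The first is defined on $\mathbb R^d_{\ge0}$ and the second on $\mathbb R^d$. Tripp et al. (2023) constructed random features for both, and singled out GP sampling for Bayesian optimization as their most promising application. This raises a basic question: how cheaply can one produce a sample which is as good as an exact one for *every* downstream purpose? The matching notion of error is total variation distance, $\mathrm{TV}$. All methods we know of that achieve it on arbitrary data need at least order $n^2$ operations.

We show that the quadratic cost can be avoided. Let $\omega$ be any number above the exponent of matrix multiplication, for instance $\omega=2.372$ (Alman et al., 2025).

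**Theorem 1.1.** *Let $K$ be the kernel matrix of $T_{MM}$ or $T_{DP}$ on $n$ non-zero fingerprints with $\mathrm{nnz}(X)$ non-zero entries in total. For all $\lambda,\varepsilon\in(0,1]$, one can generate $z\in\mathbb R^n$ with*

$$
\mathrm{TV}\big(\mathrm{Law}(z),\,\mathcal N(0,K+\lambda I)\big)\le\varepsilon
$$

*in*

$$
\tilde O\Big(\mathrm{nnz}(X)\,\big(n^2/(\lambda^2\varepsilon)\big)^{(\omega-1)/3}\Big)
$$

*arithmetic operations. For fixed $\lambda$ and $\varepsilon$ this is $\tilde O(\mathrm{nnz}(X)\,n^{0.915})$.*

The guarantee has three useful properties:

1. **It is uniform over datasets.** It holds when $K$ has effective dimension of order $n$, and does not depend on the norms of the fingerprints.
2. **It transfers to decisions.** The probability of any event determined by the sample, such as selecting a given batch of molecules, changes by at most $\varepsilon$.
3. **It extends.** The same method gives posterior samples, and applies to the Gaussian and Laplace kernels at every bandwidth.

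Section 3 gives the probabilistic principle behind the result. Section 4 builds the sampler, and section 6 derives the extensions. All proofs are in Appendix B.

## 2 Background: sampling with random features

A matrix of random features $\Phi\in\mathbb R^{n\times M}$ with $\Phi\Phi^T\approx K$ gives the approximate sample

$$
z=\Phi w+\sqrt\lambda\,g, \tag{1}
$$

where $w$ and $g$ are standard Gaussian vectors independent of each other and of $\Phi$. Evaluating (1) directly costs $nM$ operations. This is quadratic as soon as the sample is accurate, however the features are chosen.

**Proposition 2.1.** *Take $n$ fingerprints with disjoint supports and let $\lambda\le1$. If (1) is within total variation $1/2$ of $\mathcal N(0,K+\lambda I)$, then $M=\Omega(n)$.*

Replacing low rank with some other structure meets a second difficulty. The laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma+E)$ are close only when $\Sigma^{-1/2}E\Sigma^{-1/2}$ is small in *Frobenius* norm (Devroye et al., 2018). For well-conditioned $\Sigma$, this asks for an error below $1/n$ in a typical entry. Monte Carlo features need $M\gg n^2$ to reach that precision, and a spectral approximation of constant accuracy does not imply it.

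## 3 Unbiased covariance errors are hard to detect

The Frobenius condition concerns a fixed error $E$. The error of a randomized algorithm is random, so its output is a mixture of Gaussians, and the mixture can be much closer to the target than its components are.

For a random covariance $\Sigma'$, we write $\mathcal N(0,\Sigma')$ for the resulting mixture. The Frobenius norm of a tensor is the Euclidean norm of its entries.

**Lemma 3.1.** *Let $\Sigma\succeq\sigma I$ be fixed, with $\sigma>0$, and let $E$ be a symmetric matrix.*

*(a) If $E$ is fixed and $\|E\|_F\le\sigma/2$, then $\mathrm{TV}(\mathcal N(0,\Sigma+E),\mathcal N(0,\Sigma))\le\|E\|_F/\sigma$.*

*(b) Let $E$ be random with mean zero and finite second moments. Put $\bar E=E\,\mathbf 1\{\|E\|_F\le\sigma/2\}$ and $\beta=\mathbb E\|E-\bar E\|_F^2$. Then*

$$
\mathrm{TV}\big(\mathcal N(0,\Sigma+\bar E),\,\mathcal N(0,\Sigma)\big)\le\frac{\|\mathbb E[E\otimes E]\|_F+2\beta}{\sigma^2}.
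$$

We will apply part (b) to errors of one particular form. Write $\circ$ for the entrywise product and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $D$ be fixed and symmetric, and let $\varphi\sim\mathcal N(0,G)$. Since

$$
\mathrm{Cov}(\varphi_a\varphi_b,\varphi_c\varphi_d)=G_{ac}G_{bd}+G_{ad}G_{bc},
$$

the matrix $E=\frac1m D\circ(\varphi\varphi^T-G)$ satisfies

$$
\|\mathbb E[E\otimes E]\|_F\le\frac{2\,\|D\|_{\max}^2\,\|G\|_F^2}{m^2}. \tag{2}
$$

Suppose that $\|D\|_{\max}^2$ is of order $1/m$ and $\|G\|_F^2$ is of order $n^2/m$. Then the bounds (2) for $m$ such errors add up to order $n^2/m^3$, which is small once $m\gg n^{2/3}$. The aim of the next section is to build a sampler whose entire covariance error has this form.

## 4 A subquadratic sampler for Tanimoto kernels

We first reduce both kernels to entrywise products of sparsely factored matrices (4.1). We then describe two operations on such products (4.2), assemble the sampler (4.3), and state its error bound (4.4).

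### 4.1 Tanimoto matrices as sums of products

Call $UU^T$ a *factor of size $s$* if $s\ge n$ and we are given the matrix $U$, which has $n$ rows of norm at most one and at most $s$ non-zero entries. The power series of Tripp et al. (2023) leads to the following representation.

**Lemma 4.1.** *Let $K$ be as in Theorem 1.1, let $\eta\in(0,1/2)$, and put $J=\lceil\log_2(1/\eta)\rceil$. There is a factor $K_0$ of size $s=O(\mathrm{nnz}(X)\log(2n)\log^2(1/\eta))$, computable in $\tilde O(s)$ operations, such that*

$$
\Big\|K-\sum_{r=1}^J2^{-r}K_0^{\circ r}\Big\|_{\max}\le3\eta .
$$

Independent samples can be added, so it suffices to treat one product. For the rest of this section,

$$
K=K_1\circ\cdots\circ K_r,\qquad K_{\le j}=K_1\circ\cdots\circ K_j,
$$

where each $K_j$ is a factor of size $s$.

### 4.2 Splitting and compressing

Fix an even integer $m$. Call a matrix *thin* if it is given as $VV^T$, where $V$ has at most $2m$ columns. The entrywise product $P$ of a thin matrix and a factor is generally not thin. Writing $P=FF^T$, we define two ways of restoring thinness.

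- $\mathrm{Split}(P)$ draws a standard Gaussian $\Gamma\in\mathbb R^{n\times m}$ and computes a matrix $Q$ with at most $m$ orthonormal columns whose span contains the range of $F^T\Gamma$. It returns
$$
H=FQQ^TF^T,\qquad L=F(I-QQ^T)F^T .
$$
Thus $P=H+L$, where $H$ is thin and the positive semidefinite remainder $L$ is stored implicitly.

- $\mathrm{Compress}(P)$ calls $\mathrm{Split}(P)$, draws independent $\varphi_1,\dots,\varphi_m\sim\mathcal N(0,L)$, and returns the thin matrix
$$
\widehat P=H+\frac1m\sum_{i=1}^m\varphi_i\varphi_i^T .
$$

**Lemma 4.2.** *Let $P$ be the entrywise product of a thin matrix and a factor of size $s$. Both operations cost $O(sm^{\omega-1})$. At the same cost one can multiply $P$ by $O(m)$ vectors, or draw $O(m)$ independent samples from $\mathcal N(0,L)$.*

*Suppose also that the diagonal of $P$ is at most $2$, that $\ell\ge\log(2n)$ and that $m\ge C\ell$. Then, with probability at least $1-e^{-\ell}$,*

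$$
\|L\|_{\rm op}\le\frac{Cn}m,\qquad
\|\widehat P-P\|_{\rm op}\le\frac{Cn}m,\qquad
\|\widehat P-P\|_{\max}\le C\sqrt{\frac\ell m}. \tag{3}
$$

### 4.3 Cancelling the sketching error

The sampler makes three independent passes through the factors. Each starts from the all-ones matrix: $H_0=A_0=B_r=\mathbf 1\mathbf 1^T$.

1. For $j=1,\dots,r$, set $(H_j,L_j)=\mathrm{Split}(H_{j-1}\circ K_j)$.
2. For $j=1,\dots,r-1$, set $A_j=\mathrm{Compress}(A_{j-1}\circ K_j)$.
3. For $j=r-1,\dots,1$, set $B_j=\mathrm{Compress}(K_{j+1}\circ B_{j+1})$.

So $A_j$ approximates the product of the first $j$ factors, and $B_j$ approximates the product of the others. Let $G_j$ and $\varphi_{j,i}$ be the remainder and the samples used to form $B_j$. The error introduced in that step is

$$
Z_j=B_j-K_{j+1}\circ B_{j+1}=\frac1m\sum_{i=1}^m\big(\varphi_{j,i}\varphi_{j,i}^T-G_j\big). \tag{4}
$$

Our first approximation of $K$ is the positive semidefinite matrix

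$$
\widehat K=H_r+\sum_{j=1}^rL_j\circ B_j .
$$

It can have full rank, but it is easy to sample. If $B_j=\sum_ib_ib_i^T$ and the $\xi_i$ are fresh independent draws from $\mathcal N(0,L_j)$, then $\sum_ib_i\circ\xi_i\sim\mathcal N(0,L_j\circ B_j)$.

To find the error of $\widehat K$, substitute $L_j=H_{j-1}\circ K_j-H_j$ and regroup. This gives the first identity below, and the second is a telescoping sum:

$$
\widehat K=K_1\circ B_1-\sum_{j<r}H_j\circ Z_j,\qquad
K=K_1\circ B_1-\sum_{j<r}K_{\le j}\circ Z_j .
$$

Hence $\widehat K-K=\sum_{j<r}(K_{\le j}-H_j)\circ Z_j$. We cannot apply this matrix quickly, but the second pass supplies an estimate of it:

$$
R=\sum_{j<r}(A_j-H_j)\circ Z_j .
$$

After subtracting $R$, each remaining term is a product of two errors:

$$
\widehat K-R-K=\sum_{j<r}D_j\circ Z_j,\qquad D_j=K_{\le j}-A_j. \tag{5}
$$

By (4), this is the form required in section 3.

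The matrix $-R$ need not be positive semidefinite, so it cannot be added as an independent Gaussian term. However, we will show that $\|R\|_{\rm op}\le\lambda/2$ with high probability, which lets us place it inside the noise. Let $p$ be a Taylor polynomial of $\sqrt{1-t}$ at zero. Given the three passes, the sampler independently draws $\widehat z\sim\mathcal N(0,\widehat K)$ and $g\sim\mathcal N(0,I)$, and returns

$$
z=\widehat z+\sqrt\lambda\;p(R/\lambda)\,g. \tag{6}
$$

### 4.4 Error bound for the sampler

**Theorem 4.3.** *Let $K$ be an entrywise product of $r$ factors of size $s$, and let $\lambda,\varepsilon\in(0,1]$. For a sufficiently large absolute constant $C_0$, set*

$$
\ell=\log\frac{100\,rn}{\lambda\varepsilon},\qquad
m=2\Big\lceil C_0\,r^2\ell\Big(\frac{n^2}{\lambda^2\varepsilon}\Big)^{1/3}\Big\rceil,\qquad
\deg p=\lceil C_0\ell\rceil .
$$

*Then the law of (6) is within total variation $\varepsilon$ of $\mathcal N(0,K+\lambda I)$, and it is generated in $O(\ell rsm^{\omega-1})$ operations.*

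Lemma 4.1 needs only logarithmically many factors, so Theorem 1.1 follows.

Two improvements of the exponent are immediate for fixed $\lambda$ and $\varepsilon$. For binary fingerprints of length $d$, the matrix $U$ constructed in Lemma 4.1 has $\tilde O(d)$ non-zero columns. The cost is then dominated by $\tilde O(d)$ matrix products with side lengths $n$, $m$ and $m$. Products with side lengths $m^{3/2},m,m$ have exponent below $2.797$ (Le Gall and Urrutia, 2018), so the total is $\tilde O(d\,n^{1.865})$. Separately, a recent preprint bounds the matrix multiplication exponent by $9/4$ (OpenAI, 2026). We do not rely on it, but it would replace $0.915$ in Theorem 1.1 by $5/6+o(1)$.

## 5 Related work

The closest work on our question is by Stephenson et al. (2022). They analyse random Fourier features and the Krylov sampler of Pleiss et al. (2020) in total variation, and obtain superquadratic bounds. A bound of $\tilde O(n^2)$ for fixed $\lambda$, once $K$ is formed, follows from the mixing theorem of Ascolani et al. (2024): run a Gibbs sampler with precision matrix $K+\lambda I$ and multiply its output by that matrix. Sparse Cholesky methods reach nearly linear time for suitable kernels in fixed dimension, but their cost is exponential in the dimension (Schäfer et al., 2021).

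Sketches such as those of Ahle et al. (2020) and Kapralov et al. (2020) give spectral guarantees. They cost at least order $n^2$ when the effective dimension is of order $n$. Subquadratic kernel matrix-vector products are known under sparsity assumptions (Indyk et al., 2025) and for non-negative vectors (Shah et al., 2025). At very high precision, kernel computations need nearly quadratic time under the strong exponential time hypothesis (Backurs et al., 2017). Our polynomial dependence on $1/\lambda$ and $1/\varepsilon$ is consistent with this.

Our construction combines several existing ideas:

- Split is the randomized range finder (Halko et al., 2011), and the first pass is a tensor-train truncation (Oseledets, 2011).
- Compress keeps the leading part exactly and samples the rest, as in Hutch++ (Meyer et al., 2021). Sketching a long product recursively follows Ahle et al. (2020).
- Evaluating products of features through fast matrix multiplication is familiar from multipoint evaluation (Nüsken and Ziegler, 2004) and correlation search (Valiant, 2015).
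- The product of errors in (5) has the structure of a doubly robust estimator (Bang and Robins, 2005). Tripp et al. (2023) also sketch a residual, in their case that of a truncated series.
- Adjusting injected noise to offset a covariance error is used in stochastic gradient sampling (Vollmer et al., 2016).
- Lemma 3.1 is a moment-matching bound of the kind used for Gaussian mixtures (Wu and Yang, 2020), and we apply it by Lindeberg's replacement method.

## 6 Applications

### 6.1 Posterior sampling and Thompson sampling

Let $f$ be a centred Tanimoto GP, observed at $N$ fingerprints with noise variance $\sigma^2\ge\lambda$. Consider the posterior law of $f$ at $n$ candidates, with independent noise of variance $\lambda$ added at each. For $\lambda=\sigma^2$ this is the posterior predictive law. For small $\lambda$ it is the posterior with diagonal jitter.

**Corollary 6.1.** *For every vector of labels, this law can be sampled within total variation $\varepsilon$. The cost is one call to Theorem 1.1 on $n+N$ points, $O(N(n+N))$ kernel evaluations and $O(N^\omega+nN)$ further operations.*

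For fixed $\lambda$ and $\varepsilon$, the exponent of $n$ therefore remains $1.915$ for all $N\le n^{0.8}$. This covers the usual setting of molecular optimization, where the library is much larger than the set of measured compounds. A Thompson sampling step based on Corollary 6.1 can be coupled with one based on an exact draw from the same law so that both select the same molecule with probability at least $1-\varepsilon$.

### 6.2 Other kernels

**Corollary 6.2.** *For any $n$ points in $\mathbb R^d$, the guarantee of Theorem 1.1 holds for the kernels $\exp(-\|x-x'\|_2^2/2)$ and $\exp(-\|x-x'\|_1)$, at cost*

$$
\tilde O\Big(d^{\,2\omega-1}\,n\,\big(n^2/(\lambda^2\varepsilon)\big)^{(\omega-1)/3}\Big).
$$

The bound does not involve the diameter of the data, so it holds for all length scales.

## 7 Discussion and conclusion

We have shown that a noisy Tanimoto GP can be sampled accurately in total variation in time truly subquadratic in the number of molecules, on every dataset. The saving comes from asking only that the distribution of the output be correct, which is weaker than asking that each run use the correct covariance.

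The result has limitations. It is asymptotic, relies on fast matrix multiplication and counts exact arithmetic operations, and we make no claim of a practical speed-up. It needs positive noise, although $\lambda$ and $\varepsilon$ may decay as small powers of $n$ without losing subquadratic time. The guarantee averages over the sketches, so each new sample needs fresh ones. Corollary 6.1 is not subquadratic when the number of observations is comparable to $n$.

We do not know whether nearly linear time is possible. Our analysis averages only over the third pass, and averaging over the second as well may allow a smaller $m$.

## Appendix A: Notation and standard tools

Real arithmetic, comparisons, rounding, elementary functions and standard Gaussian draws have unit cost. The notation $\tilde O$ hides powers of $\log(2nd/(\lambda\varepsilon))$. The letters $C$ and $c$ denote positive absolute constants which may change between lines and never depend on $C_0$. We use five known facts.

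**(F1) Schur's inequality.** If $V$ is symmetric and $P\succeq0$, then $\|V\circ P\|_{\rm op}\le\|V\|_{\rm op}\max_aP_{aa}$.

**(F2) Range finder.** For $Q$ as in Split, $\|(I-QQ^T)F^T\|_{\rm op}\le C\|F\|_F/\sqrt m$ with probability at least $1-Ce^{-m/2}$. This is Corollary 10.9 of Halko et al. (2011), with target rank and oversampling both $m/2$, combined with $\sigma_k(F)\le\|F\|_F/\sqrt k$. If $m$ is at least the rank of $F$, the left side vanishes almost surely.

**(F3) Gaussian matrices.** If $\Gamma$ is standard Gaussian with $m$ columns and $S$ is fixed, then $\|S\Gamma\|_{\rm op}\le\|S\|_F+2\sqrt m\,\|S\|_{\rm op}$ with probability at least $1-e^{-m/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**(F4) Matrix Bernstein inequality.** Consider at most $m$ independent, centred, symmetric $n\times n$ matrices $X_i$ with $\mathbb E\|X_i\|_{\rm op}^q\le q!\,b^q$ for all integers $q\ge2$. Then

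$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|_{\rm op}>t\Big)\le2n\exp\Big(-c\min\Big\{\frac{t^2}{mb^2},\frac tb\Big\}\Big)
$$

(Tropp, 2012, Theorem 6.2).

**(F5) Fast QR.** A thin QR decomposition of an $a\times b$ matrix with $a\ge b$ costs $O(ab^{\omega-1})$ operations (Demmel et al., 2007).

## Appendix B: Proofs

### B.1 Proof of Proposition 2.1

We may assume $n\ge1600$. Here $K=I$. By Chebyshev's inequality, the target law gives probability at least $0.92$ to the event

$$
\big|\,\|z\|^2-(1+\lambda)n\,\big|\le10\sqrt n. \tag{7}
$$

In (1), condition on $\Phi$, $g$ and $w/\|w\|$. Then $\|z\|^2$ is a convex function $q(\rho)$ of $\rho=\|w\|$. Except with probability $8/n$, we have $q(0)\le\lambda n+n/2$. In that case, if $\rho_1<\rho_2$ both satisfy (7), convexity gives

$$
\frac{\rho_2}{\rho_1}\le\frac{q(\rho_2)-q(0)}{q(\rho_1)-q(0)}\le1+\frac{20\sqrt n}{n/4}.
$$

So (7) confines $\log\rho$ to an interval of length $80/\sqrt n$. As $\rho^2$ is chi-squared with $M$ degrees of freedom, the density of $\log\rho$ is $O(\sqrt M)$. Under (1), the event (7) therefore has probability at most $8/n+O(\sqrt{M/n})$. This must be at least $0.42$. ∎

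### B.2 Proof of Lemma 3.1

Let $Y$ be any random symmetric matrix with $\|Y\|_F\le\sigma/2$, and put $\Delta=\Sigma^{-1/2}Y\Sigma^{-1/2}$. After a linear change of variables, we are comparing the mixture $\mu=\mathcal N(0,I+\Delta)$ with $\gamma=\mathcal N(0,I)$. Since $\|\Delta\|_{\rm op}\le1/2$, the density $d\mu/d\gamma$ lies in $L^2(\gamma)$.

The Hermite coefficients of this density are the symmetric tensors $c_k$ defined by

$$
\sum_k\langle c_k,\theta^{\otimes k}\rangle=\int e^{\theta\cdot z-\|\theta\|^2/2}\,d\mu(z)=\mathbb E\,e^{\theta^T\Delta\theta/2},
$$

and Parseval's identity reads $\chi^2(\mu\|\gamma)=\sum_{k\ge1}k!\,\|c_k\|_F^2$. The odd coefficients vanish, and $c_{2q}$ is the symmetrization of $\mathbb E[\Delta^{\otimes q}]/(2^qq!)$.

Symmetrization is an orthogonal projection, and $(2q)!\le4^q(q!)^2$. The linear map $Y\mapsto\Delta$ has norm at most $1/\sigma$ for the Frobenius norm, so its $q$th tensor power has norm at most $\sigma^{-q}$. Therefore

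$$
4\,\mathrm{TV}(\mu,\gamma)^2\le\chi^2(\mu\|\gamma)\le\sum_{q\ge1}\sigma^{-2q}\,\|\mathbb E[Y^{\otimes q}]\|_F^2. \tag{8}
$$

For fixed $Y=E$, the series is at most $\frac43\|E\|_F^2/\sigma^2$. This proves (a).

For (b), take $Y=\bar E$ and let $Y'$ be an independent copy. For $q\ge2$,

$$
\|\mathbb E[Y^{\otimes q}]\|_F^2=\mathbb E\langle Y,Y'\rangle^q\le(\sigma^2/4)^{q-2}\,\mathbb E\langle Y,Y'\rangle^2=(\sigma^2/4)^{q-2}\,\|\mathbb E[Y\otimes Y]\|_F^2 .
$$

The matrix $E-Y$ either vanishes or has Frobenius norm above $\sigma/2$, and $\mathbb EE=0$. Hence $\|\mathbb EY\|_F\le2\beta/\sigma$. Writing $v=\|\mathbb E[E\otimes E]\|_F$, we also have $\|\mathbb E[Y\otimes Y]\|_F\le v+\beta$. Substituting in (8),

$$
\mathrm{TV}(\mu,\gamma)\le\frac1{2\sigma^2}\Big(2\beta+\frac2{\sqrt3}(v+\beta)\Big)\le\frac{v+2\beta}{\sigma^2}. \qquad∎
$$

### B.3 Proof of Lemma 4.1

**The kernel $T_{DP}$.** Let $S(x,x')=2x\cdot x'/(\|x\|^2+\|x'\|^2)$, so that $|S|\le1$. Then

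$$
T_{DP}=\frac S{2-S}=\sum_{r\ge1}2^{-r}S^r,
$$

which is the series of Tripp et al. (2023). With $a=\|x\|^2$ and $b=\|x'\|^2$,

$$
S(x,x')=\frac x{\|x\|}\cdot\frac{x'}{\|x'\|}\;\frac{2\sqrt{ab}}{a+b}.
$$

We need sparse features for the last fraction. Let $f(\tau)=\sqrt2\exp(\tau/2-e^\tau)$. For a mesh size $\kappa\le1$, define

$$
\pi(a)=\big(\sqrt\kappa\,f(k\kappa+\log a)\big)_{k\in\mathbb Z}.
$$

With $f_0(\tau)=\exp(\tau-e^\tau)$, direct multiplication gives

$$
\pi(a)\cdot\pi(b)=\frac{2\sqrt{ab}}{a+b}\;\kappa\sum_kf_0\big(k\kappa+\log(a+b)\big).
$$

The Fourier transform of $f_0$ at frequency $\xi$ is the Gamma function at $1-i\xi$, whose squared modulus is $\pi\xi/\sinh(\pi\xi)$. By Poisson summation, $\kappa$ times the sum equals $1+O(e^{-1/\kappa})$, uniformly in $a$ and $b$.

Take $1/\kappa=C\log(1/\eta)$. Delete the entries with $|k\kappa+\log a|>C\log(1/\eta)$, and normalize the result to a unit vector $\bar\pi(a)$. It has $O(\log^2(1/\eta))$ non-zero entries. Since $f(\tau)^2\le2e^{-|\tau|}$, for large enough $C$ the product $\bar\pi(a)\cdot\bar\pi(b)$ is within $\eta$ of $2\sqrt{ab}/(a+b)$.

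Let $U$ have rows $(x/\|x\|)\otimes\bar\pi(\|x\|^2)$, and put $K_0=UU^T$. The entries of $K_0$ lie in $[-1,1]$ and are within $\eta$ of $S$. The total error is at most $\sum_rr2^{-r}\eta+2^{-J}\le3\eta$.

**The kernel $T_{MM}$.** Suppose that $\psi(x)\cdot\psi(x')=\sum_i\min(x_i,x_i')$ on the dataset. Then $T_{MM}(x,x')=T_{DP}(\psi(x),\psi(x'))$. It therefore suffices to construct such a $\psi$ with $O(\log(2n))$ non-zero entries for each non-zero entry of $x$.

Fix a coordinate, let $t_1<\dots<t_q$ be its distinct positive values, and put $t_0=0$. The function $\min(t,t')$ is the covariance of Brownian motion $W$. Generate $W(t_q)$ first. Then recursively generate $W$ at the middle index of each interval, as a convex combination of its values at the endpoints plus a multiple of a new standard Gaussian.

Each $W(t_i)$ is then a linear combination of $O(\log(2q))$ independent standard Gaussians, and the coefficient vectors have inner products $\min(t_i,t_j)$. Assign the zero vector to $t_0$ and concatenate over coordinates to obtain $\psi$. ∎

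### B.4 Proof of Lemma 4.2

**Cost.** Write $P=(VV^T)\circ(UU^T)$. Let the $k$th column $u_k$ of $U$ have $n_k$ non-zero entries, so that $\sum_kn_k\le s$. Then

$$
P=\sum_kF_kF_k^T,\qquad F_k=\mathrm{diag}(u_k)V,
$$

and $F_k$ is supported on $n_k$ rows.

If $F_k$ has more than $n_k$ columns, a QR decomposition of the transpose of these rows reduces it to $n_k$ columns without changing $F_kF_k^T$. By (F5) this cost is $O(mn_k^{\omega-1})=O(n_km^{\omega-1})$. Let $F$ be the concatenation of the resulting blocks. It has at most $s$ columns.

Partitioning into square blocks shows that a product of $F_k$ or $F_k^T$ with $O(m)$ vectors costs $O(n_km^{\omega-1})$. So a product of $F$ or $F^T$ with $O(m)$ vectors costs $O(sm^{\omega-1})$. The same bound covers computing and applying $Q$, where we take $Q=I$ if $F$ has at most $m$ columns. Finally, $F(I-QQ^T)g\sim\mathcal N(0,L)$ for standard Gaussian $g$.

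**Error.** We have $\|F\|_F^2=\operatorname{tr}P\le2n$, so (F2) gives the first bound in (3). The matrix $\widehat L=\frac1m\sum_i\varphi_i\varphi_i^T$ satisfies $\widehat P-P=\widehat L-L$. Applying (F3) to $L^{1/2}$ gives

$$
\|\widehat L\|_{\rm op}\le\frac{2\operatorname{tr}L}m+8\|L\|_{\rm op}\le\frac{Cn}m,
$$

which proves the second bound. Each entry of $\widehat L-L$ is an average of $m$ independent centred products of Gaussians with variances at most $2$. The scalar case of (F4) and a union bound over entries prove the third. ∎

### B.5 Proof of Theorem 4.3

The three passes and the draw of $\widehat z$ use $O(r)$ of the operations in Lemma 4.2. For any vectors $a$ and $v$,

$$
\big((aa^T)\circ Z_j\big)v=a\circ\big(Z_j(a\circ v)\big).
$$

Since $A_j$ and $H_j$ are thin, multiplying $R$ by a vector amounts to multiplying each $Z_j$ by $O(m)$ vectors. Horner's rule for $p$ now gives the stated running time. We prove the error bound in four steps.

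**Step 1: accuracy of the passes.** Set $h=Crn/m$ and $\delta=Cr\sqrt{\ell/m}$, with $C$ from (3). For large $C_0$ we have $\delta\le1$.

Entrywise multiplication by a factor does not increase $\|\cdot\|_{\max}$, nor, by (F1), $\|\cdot\|_{\rm op}$. Errors therefore accumulate at most additively along each pass. As long as (3) has held at all previous calls, the diagonals of $A_j$ and $B_j$ are at most $1+\delta\le2$. The diagonal of $H_j$ is always at most $1$. So Lemma 4.2 applies to the next call.

There are at most $3r$ calls. Outside an event of probability $3re^{-\ell}\le0.03\varepsilon$, all of them satisfy (3), and then

$$
\|D_j\|_{\max}\le\delta,\qquad\|D_j\|_{\rm op}\le h,\qquad\|A_j-H_j\|_{\rm op}\le2h. \tag{9}
$$

These bounds concern only the first two passes. From now on we fix any outcome of those passes satisfying (9). The third pass is independent of them.

**Step 2: the increments and their partial sums are small.** Define

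$$
E_{j,i}=\frac1mD_j\circ\big(\varphi_{j,i}\varphi_{j,i}^T-G_j\big),
$$

so that the right side of (5) is $\sum_{j,i}E_{j,i}$. Condition on everything generated before the samples of level $j$, and suppose that the diagonal of $G_j$ is at most $2$.

Let $V$ be either $D_j$ or $A_j-H_j$. Since $V\circ\varphi\varphi^T=\mathrm{diag}(\varphi)V\mathrm{diag}(\varphi)$, (F1) and (9) give

$$
\Big\|\frac1mV\circ(\varphi\varphi^T-G_j)\Big\|_{\rm op}\le\frac{2h}m\big(\|\varphi\|_\infty^2+2\big).
$$

For $\varphi\sim\mathcal N(0,G_j)$ we have $\mathbb P(\|\varphi\|_\infty^2>4\log(2n)+4t)\le e^{-t}$. So (F4) applies with $b=Ch\ell/m$. At $t=\lambda/(2r)$,

$$
\frac{t^2}{mb^2}\ge\frac{c\lambda^2m^3}{r^4n^2\ell^2}\ge cC_0\ell,
\qquad
\frac tb=\sqrt m\,\Big(\frac{t^2}{mb^2}\Big)^{1/2}\ge cC_0\ell .
$$

Hence any given partial sum within level $j$ has operator norm above $\lambda/(2r)$ with probability at most $2ne^{-cC_0\ell}$.

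Next, $\|E_{j,i}\|_F\le\delta(\|\varphi_{j,i}\|^2+2n)/m$. Since $\operatorname{tr}G_j\le2n$, this exceeds $Ct\delta n/m$ with probability at most $2e^{-t}$. Our choice of $m$ ensures that $\delta n/m\le C\lambda/(C_0\ell)$. Integrating the tail, we obtain

$$
\mathbb E\Big[\|E_{j,i}\|_F^2\,\mathbf 1\{\|E_{j,i}\|_F>\lambda/4\}\Big]\le C\lambda^2e^{-cC_0\ell}. \tag{10}
$$

In particular, $\mathbb P(\|E_{j,i}\|_F>\lambda/4)\le Ce^{-cC_0\ell}$.

List the increments as $E_1,\dots,E_T$ in the order in which they are generated, where $T=(r-1)m$. We have $nrm\le C_0e^{6\ell}$. For large $C_0$, a union bound and Step 1 show that the following hold together with probability at least $1-\varepsilon/10$:

- (i) every $G_j$ has diagonal at most $2$ and satisfies $\|G_j\|_{\rm op}\le Cn/m$;
- (ii) $\|E_k\|_F\le\lambda/4$ and $\|E_1+\dots+E_k\|_{\rm op}\le\lambda/2$ for every $k$;
- (iii) $\|R\|_{\rm op}\le\lambda/2$.

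**Step 3: removing the increments one at a time.** Conditioning on (i)–(iii) would bias the increments, so we stop the sequence instead. Call step $k$ *live* if (i) holds for its level and for all levels processed earlier, and (ii) holds at all steps before $k$. This is determined before the sample of step $k$ is drawn. Put

$$
\Sigma_0=K+\lambda I,\qquad
\Sigma_k=\Sigma_{k-1}+E_k\,\mathbf 1\{k\text{ is live}\}\,\mathbf 1\{\|E_k\|_F\le\lambda/4\}.
$$

At a live step, $\Sigma_{k-1}\succeq(\lambda/2)I$. Consequently $\Sigma_k\succeq(\lambda/4)I$ for all $k$.

Condition on everything generated before the sample of step $k$. If the step is not live, then $\Sigma_k=\Sigma_{k-1}$. If it is live and belongs to level $j$, then $E_k$ is centred and

$$
\|G_j\|_F^2\le\|G_j\|_{\rm op}\operatorname{tr}G_j\le\frac{Cn^2}m .
$$

Apply Lemma 3.1(b) with $\sigma=\lambda/2$, using (2), (9) and (10). Averaging over the conditioning and using the joint convexity of total variation,

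$$
\mathrm{TV}\big(\mathcal N(0,\Sigma_k),\mathcal N(0,\Sigma_{k-1})\big)\le\frac{C\delta^2n^2}{\lambda^2m^3}+Ce^{-cC_0\ell}.
$$

Summing over $k\le T$ and substituting the value of $\delta$,

$$
\mathrm{TV}\big(\mathcal N(0,\Sigma_T),\mathcal N(0,K+\lambda I)\big)\le\frac{Cr^3\ell\,n^2}{\lambda^2m^3}+Crm\,e^{-cC_0\ell}\le\frac\varepsilon2
$$

for large $C_0$.

**Step 4: comparison with the output.** Given the three passes, the vector (6) is Gaussian with covariance $\widehat K+\lambda p(R/\lambda)^2$. When (i)–(iii) hold, (5) gives $\Sigma_T=\widehat K+\lambda I-R$.

The Taylor coefficients of $\sqrt{1-t}$ have modulus at most one, so $|p(t)^2-(1-t)|\le C2^{-\deg p}$ for $|t|\le1/2$. By (iii), the two covariances differ in Frobenius norm by at most $C\lambda\sqrt n\,2^{-\deg p}\le\lambda\varepsilon/40$. By Lemma 3.1(a) with $\sigma=\lambda/4$, the corresponding Gaussians are within $\varepsilon/10$.

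Adding the failure probabilities of (9) and of (i)–(iii), the total error is at most $0.03\varepsilon+\varepsilon/10+\varepsilon/2+\varepsilon/10<\varepsilon$. ∎

### B.6 Proof of Theorem 1.1

Apply Lemma 4.1 with $\eta=\lambda\varepsilon/(6n)$, and write $K'=\sum_{r\le J}2^{-r}K_0^{\circ r}$. Then $\|K'-K\|_F\le\lambda\varepsilon/2$. By Lemma 3.1(a), replacing $K$ with $K'$ changes the target law by at most $\varepsilon/2$.

For each $r\le J$, use Theorem 4.3 to draw, independently, a vector $z_r$ whose law is within $\varepsilon/(2J)$ of $\mathcal N(0,K_0^{\circ r}+\lambda I)$. With a fresh standard Gaussian $g$, return

$$
z=\sum_{r=1}^J2^{-r/2}z_r+\sqrt{2^{-J}\lambda}\;g .
$$

Its law is within $\varepsilon/2$ of $\mathcal N(0,K'+\lambda I)$. The running time follows because $J$ is logarithmic and $s=\tilde O(\mathrm{nnz}(X))$. ∎

### B.7 Proofs of Corollaries 6.1 and 6.2

**Corollary 6.1.** Denote the observed points by $o$, the candidates by $*$ and the labels by $y$. Draw $(z_o,z_*)$ using Theorem 1.1. Add independent Gaussian noise of variance $\sigma^2-\lambda$ to $z_o$, and return

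$$
z_*+K_{*o}(K_{oo}+\sigma^2I)^{-1}(y-z_o).
$$

For an exact prior draw, this has the required law by Matheron's rule (Wilson et al., 2020). Applying the same randomized map to two laws cannot increase their total variation distance. ∎

**Corollary 6.2.** Both kernels are products of $d$ one-dimensional kernels. By Theorem 4.3 with $r=d$, it suffices to represent each of these by a factor of size $\tilde O(n)$.

For the Laplace kernel,

$$
e^{-|u-v|}=e^{-u}e^{-v}\min(e^{2u},e^{2v}).
$$

The Brownian construction of B.3 therefore gives an exact factor with $O(\log(2n))$ non-zero entries per row.

For the Gaussian kernel, let $\pi(u)_k=\sqrt\kappa\,(2/\pi)^{1/4}e^{-(u-k\kappa)^2}$ for $k\in\mathbb Z$. Completing the square and applying Poisson summation,

$$
\pi(u)\cdot\pi(v)=e^{-(u-v)^2/2}\;\kappa\sqrt{\frac2\pi}\sum_ke^{-2\left(\frac{u+v}2-k\kappa\right)^2}=e^{-(u-v)^2/2}\big(1+O(e^{-1/\kappa^2})\big).
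$$

Take $1/\kappa=C\sqrt{\log(1/\eta)}$, keep the entries with $|u-k\kappa|\le1/\kappa$, and normalize. This gives a factor with $O(\log(1/\eta))$ non-zero entries per row and entrywise error at most $\eta$. With $\eta=\lambda\varepsilon/(4nd)$, the product of the $d$ factors has Frobenius error at most $\lambda\varepsilon/4$. Lemma 3.1(a) and Theorem 4.3, applied with accuracy $\varepsilon/2$, complete the proof. ∎
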